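# The degree cutoff for entropies of networks with prescribed generalized degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianconi, Coolen and Pérez Vicente gave a saddle-point formula for the log-probability that the nodes of a sparse random network have prescribed numbers of walks of lengths $1,\dots,L$. We find how large the degrees can be before this formula breaks down. Fix $L\ge2$ and put $\kappa=L(L-1)$. For finitely many hidden-variable values and a positive kernel, the formula, in variational form, holds for every realizable sequence on $N$ nodes whose maximum degree is at most a small multiple of $(\log N/\log\log N)^{1/\kappa}$. Already in the Erdős–Rényi ensemble, there are realizable sequences with maximum degree $O((\log N)^{1/\kappa})$, and with tails lighter than Poisson, for which it is wrong by a positive constant per node. No other function of the empirical distribution can repair it. The exponent $1/\kappa$ is therefore optimal at every fixed depth $L\ge 2$.

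## I. Introduction

A common way to judge a model of a network is to ask how likely the model is to reproduce selected features of that network. Bianconi, Coolen and Pérez Vicente [1] took as features the *generalized degrees*, the numbers of walks of lengths $1,\dots,L$ leaving each node. By steepest descent they expressed the log-likelihood per node, or entropy, through the empirical distribution of these degrees alone. Such constraints were later used in spectral calculations [2], and the entropy for $L=2$ was studied further by Roberts and Coolen [3].

For $L=1$ the formula follows from classical enumeration results, which allow the degrees to grow like a power of $N$ [4,5]. For $L\ge2$ the closest rigorous result is the large deviation principle of Bordenave and Caputo [6]. It controls the probability that local statistics lie *near* a given distribution, but gives no lower bound on the probability of an exact sequence. Exact constraints have been studied algorithmically. For $L=2$, Erdős and Miklós showed that realizability is NP-complete [7], and Čibej et al. reduced the bounded-degree case to an integer program [8].

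Here we assume that the sequence is realizable, as it is whenever it comes from an observed network, and ask when the formula is correct. We show that it holds uniformly up to maximum degree $(\log N)^{1/(L(L-1))+o(1)}$ and no further. This cutoff lies far below the maximum degree $\log N/\log\log N$ of the Erdős–Rényi graph itself. The obstruction is arithmetic: the entropy can be maximized by a linking pattern that needs more than $N$ nodes to occur at all.

Section II gives the definitions and results. Section III proves the formula below the cutoff, and Section IV constructs the counterexamples above it. Section V discusses what remains open.

## II. Definitions and statement of the results

### A. Ensembles and generalized degrees

Each node $i=1,\dots,N$ has a hidden variable $x_i$ in a fixed finite set. Nodes $i\ne j$ are linked ($c_{ij}=1$) independently with probability $cQ(x_i,x_j)/N$, where $c>0$ and the symmetric kernel $Q>0$ are fixed. The generalized degrees $\mathbf k_i=(k_i^1,\dots,k_i^L)$ are defined by

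$$k_i^0=1,\qquad k_i^{\ell+1}=\sum_jc_{ij}k_j^\ell .\tag{1}$$

A sequence $\{\mathbf k_i\}$ is *graphical* if some simple graph realizes it. Its entropy is

$$\Omega_L=\frac1N\log \mathrm{Prob}\big(\text{every node } i \text{ has generalized degree }\mathbf k_i\big).$$

The *type* of a node is $\theta=(x,\mathbf k)$. We write $N_\theta$ for the number of nodes of type $\theta$, and $P(\theta)=N_\theta/N$ for the empirical distribution.

### B. The entropy formula in variational form

The *label* of a node is its type with $k^L$ deleted. Its *star* $S$ is the multiset of labels of its neighbours. We write $S_\mu$ for the multiplicity of the label $\mu$, and $S!=\prod_\mu S_\mu!$.

A star is *admissible* for $\theta$ if the vectors $(1,k^1,\dots,k^{L-1})$ of its labels add up to the vector $\mathbf k$ of $\theta$. By induction in (1), a graph realizes a sequence exactly when every node has an admissible star with respect to the prescribed labels.

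A *profile* is a family of reals $n_{\theta S}\ge0$, indexed by admissible pairs, such that $\sum_Sn_{\theta S}=N_\theta$ and the matrix

$$J_{\lambda\mu}=\sum_{\theta\text{ with label }\lambda}\ \sum_S n_{\theta S}S_\mu$$

is symmetric. Every realization gives an integer profile by counting nodes. With $\bar Q=N^{-2}\sum_{ij}Q(x_i,x_j)$, define

$$F(n)=-\sum_{\theta,S}n_{\theta S}\log\frac{n_{\theta S}\,S!}{N_\theta}+\frac12\sum_{\lambda,\mu}J_{\lambda\mu}\log\frac{cQ_{\lambda\mu}J_{\lambda\mu}}{eN}-\frac{cN\bar Q}2,
\qquad \Phi_L[P]=\frac1N\max_nF(n).\tag{2}$$

By homogeneity, $\Phi_L$ depends on the sequence only through $P$.

To compare with [1], note that the Lagrange conditions at an interior maximum read

$$n_{\theta S}=\frac{N_\theta}{Z_\theta}\frac{k^1!}{S!}\prod_\mu g_{\lambda\mu}^{S_\mu},\qquad g_{\lambda\mu}g_{\mu\lambda}=\frac{Q_{\lambda\mu}J_{\lambda\mu}}{cN},$$

where $\lambda$ is the label of $\theta$ and $Z_\theta$ is a normalization. These are the saddle-point equations of [1], whose order parameter $\gamma$ is $g$ summed over the hidden variable of $\mu$. For $\bar Q=1$, substitution in (2) gives their entropy

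$$\frac FN=\sum_\theta P(\theta)\log\frac{e^{-c}c^{k^1}Z_\theta}{k^1!}+\frac12(c-\bar k),$$

where $\bar k$ is the mean degree. Thus $\Phi_L$ is their formula with the dominant branch selected and boundary maxima allowed.

### C. The cutoff

Throughout, $L\ge2$ is fixed and $\kappa=L(L-1)$.

**Theorem 1.** *For each ensemble as above there is $a_0>0$ such that, for large $N$, every graphical sequence with maximum degree at most $a_0(\log N/\log\log N)^{1/\kappa}$ satisfies*
$$|\Omega_L-\Phi_L[P]|\le N^{-1/2}.$$

**Theorem 2.** *Consider the Erdős–Rényi ensemble, with one hidden-variable value and $Q=1$. There are $\delta,C>0$, depending only on $L$, such that for every large $N$ some graphical sequence with maximum degree at most $C(\log N)^{1/\kappa}$ satisfies*
$$\Omega_L\le\Phi_L[P]-\delta .$$
*In this sequence the fraction of nodes of degree at least $k$ is at most $Ce^{-k^\kappa/C}$, for every $k$.*

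Two consequences are immediate.

First, the failure does not depend on our choice of branch. Repeat the sequence of Theorem 2 so many times that Theorem 1 applies. The repeated sequence is graphical and has exactly the same $P$, but its entropy is larger by at least $\delta/2$. Hence *no function of $P$ alone gives $\Omega_L$ up to $o(1)$ throughout this range of degrees.*

Second, suppose that the fraction of nodes of degree at least $k$ is at most $Ce^{-Ak^\kappa\log k}$ for all $k\ge1$, with $A$ sufficiently large. A nonzero fraction is at least $1/N$, so Theorem 1 applies. Thus $\kappa$ is also the critical exponent for tail conditions.

## III. Asymptotic value of the entropy below the cutoff

### A. Counting networks with a given profile

Let $\Delta\ge2$ bound the degrees, with $\Delta=O(\sqrt{\log N})$. Since $k^\ell\le\Delta^\ell$, the number of labels is $T=O(\Delta^{\kappa/2})$. The number of triples $(\theta,S,S')$ with both stars admissible is $V=e^{O(\Delta\log\Delta)}=N^{o(1)}$.

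Once a star is assigned to each node, the network splits into subgraphs with prescribed degrees, one for each pair of labels, as in [3,6]. We use the following standard counts.

- There are at most $J!/\prod_i d_i!$ bipartite graphs with $J$ links and prescribed degrees $d_i$.
- There are at most $(J-1)!!/\prod_i d_i!$ graphs with prescribed degrees $d_i$ of even sum $J$.
- If all $d_i\le\Delta$ and $\Delta^4=o(J)$, these bounds are attained up to a factor $e^{O(\Delta^2)}$, by McKay's theorems [4,5].

The number of networks with integer profile $n$ is therefore at most

$$\prod_\theta N_\theta!\ \prod_{\theta,S}\frac{1}{n_{\theta S}!\,(S!)^{n_{\theta S}}}\ \prod_{\lambda<\mu}J_{\lambda\mu}!\ \prod_\lambda(J_{\lambda\lambda}-1)!! .\tag{3}$$

Each has probability $e^{-cN\bar Q/2+O(\Delta)}\prod_{\rm links}(cQ/N)$. By Stirling's formula, the logarithm of this probability times (3) differs from $F(n)$ by at most $N^{o(1)}$. So

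$$\log\mathrm{Prob}(\text{the sequence is realized with profile }n)\le F(n)+N^{o(1)}.\tag{4}$$

There are at most $(N+1)^V$ integer profiles, which proves the upper bound in Theorem 1.

### B. Rounding the optimal profile

We adapt the proximity argument of Cook, Gerards, Schrijver and Tardos [9]. Let $n^0$ be the profile of a realization $G^0$, and let $n^*$ maximize $F$. Moving the amounts

$$y_{\theta SS'}=n^0_{\theta S}\,n^*_{\theta S'}/N_\theta$$

from star $S$ to star $S'$ turns $n^0$ into $n^*$.

The vector $y$ lies in the cone of nonnegative moves that preserve the symmetry of $J$. This cone is defined by at most $T^2$ integer equations, whose columns have $\ell_1$-norm at most $2\Delta$. By Cramer's rule and Hadamard's inequality, its extreme rays have integer generators with entries at most $(2\Delta)^{T^2}$. This is at most $N^{1/8}$ if $a_0$ is small. Write $y=\sum_j s_jr_j$, using at most $V$ such generators $r_j$ and coefficients $s_j\ge0$.

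Put $K=\lceil N^{1/4}\rceil$. Let $s_j'=0$ if $s_j<3K$, and otherwise let $s_j'$ be the largest even integer not exceeding $s_j-K$. Every positive entry of $y'=\sum_js_j'r_j$ is at least $K$, and is smaller by at least $K$ than the corresponding entry of $y$. We can therefore reassign stars to the nodes of $G^0$ according to $y'$.

The result is an integer profile $n'$ with even diagonal entries $J'_{\lambda\lambda}$. It differs from $n^*$ by at most $N^{3/8+o(1)}$ in each entry. For $\psi(u)=u\log u$ and $0\le u,v\le N\Delta$ we have

$$|\psi(u)-\psi(v)|=O\big((|u-v|+1)\log N\big),\tag{5}$$

so $F(n')\ge F(n^*)-N^{3/8+o(1)}$.

It remains to realize the new stars by simple graphs. If a move $S\to S'$ was used for some type, then afterwards at least $K$ nodes of that type carry $S$ and at least $K$ carry $S'$. Hence every pair of labels whose prescribed degrees have changed satisfies $J'_{\lambda\mu}\ge K$.

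McKay's estimates apply to all pairs with $J'_{\lambda\mu}\ge K$. For every other pair, $G^0$ supplies a realization, while the counting bound is at most $K!$. Permuting nodes within types does not change these counts. Thus (3) is attained for $n'$ up to a factor $\exp(N^{1/4+o(1)})$, and

$$N\Omega_L\ge F(n^*)-N^{3/8+o(1)}.$$

This proves Theorem 1. ∎

## IV. Failure of the formula above the cutoff

Degrees of order $\Delta$ provide about $\Delta^{\kappa/2}$ labels, and so about $\Delta^\kappa$ kinds of link. We arrange a fixed fraction of these in a chain along which the number of links must halve at each step. A network using the chain then needs exponentially many links in $\Delta^\kappa$, whereas a real-valued profile can use it at any size.

All constants in this section depend only on $L$.

### A. A long halving chain

A *stage* with parameter $p\ge6$ has its own alphabet. Its even letters are the even residues modulo $4p$, and its odd letters are the odd residues modulo $4(p+1)$. Its word lists $u=0,1,\dots,4p(p+1)-1$, each reduced by the appropriate modulus. Concatenate the words of $R$ stages, with parameters $p_1,\dots,p_R$ chosen below, to obtain

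$$a_0,a_1,\dots,a_\tau .$$

The *phase* of a letter is its residue modulo 4, so $a_t$ has phase $t \bmod 4$. The unordered pairs $\{a_t,a_{t+1}\}$ are all different. Indeed, the phases determine the order, and the Chinese remainder theorem then determines the position within a stage.

Divide the letters of each stage into six *classes*. The first and last letters of its word each form a class, and the other letters are grouped by phase. Number the classes $\beta=1,\dots,6R$, stage by stage. Call all these letters *live*, and add one *idle* letter $\beta^*$ to each class.

Define the multisets

$$U_t=\{a_{t-1},a_{t-1},a_{t+1}\}\quad(0<t<\tau),\qquad U_0=\{a_1\}^3,\qquad U_\tau=\{a_{\tau-1}\}^3 ,$$

where $\{a\}^3$ means three copies of $a$. The *allowed triples* of a class $\beta$ are:

- the triples $U_t$ with $a_t\in\beta$;
- the triples $\{\gamma^*\}^3$ for classes $\gamma$ that occur next to $\beta$ in the word.

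Distinct allowed triples of one class share no letter. For a phase class this holds because $a_{t+1}=a_{t-1}+2$, and the two positions in the triple have different fixed phases. For the other classes it holds because consecutive pairs do not repeat.

A *legal graph* is a cubic graph whose nodes carry letters, such that the neighbours of each node form an allowed triple of its class.

**Lemma 1.** *In a legal graph with fewer than $2^{\tau-1}$ links, no link joins two live letters.*

*Proof.* Let $I(a,b)$ count the links between letters $a$ and $b$. If $\{a,a,a'\}$, with $a\neq a'$, is allowed for the class of $b$, then disjointness gives

$$I(a,b)=2I(b,a').\tag{6}$$

Suppose $I(a,b)>0$ for live letters $a,b$. Their phases differ by one, so we may assume that the phase of $b$ follows that of $a$. Then $a=a_{t-1}$ for some $t\ge1$ with $a_t$ in the class of $b$. If $t=\tau$, the pair is $(a_{\tau-1},a_\tau)$. Otherwise (6) produces another pair with the same ordering of phases and half as many links.

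Halving cannot continue forever, so $I(a_{\tau-1},a_\tau)\ge1$. Applying (6) along the word gives $I(a_0,a_1)\ge2^{\tau-1}$, a contradiction. ∎

### B. Encoding the chain by neighbour sums

We now enforce legality using only sums over neighbours. The tool is strict convexity of the squared norm, as in Behrend's construction [10].

We use a small constant $\eta\le100^{-24}$ and then a large integer $h_0$, both fixed in Section IV C. Give class $\beta$ the two *scales*

$$D_\beta=100^{h_0+2\beta},\qquad D'_\beta=100^{25}D_\beta .$$

All these scales are distinct. For a scale $D$ write $\mathbf D=(D,D^2,\dots,D^{L-1})$.

Let $D$ be the smallest scale of a stage. Traverse the box $\prod_{\ell=1}^{L-1}\{1,\dots,\lfloor\eta D^\ell\rfloor\}$ by a Hamiltonian lattice path $y_0,\dots,y_{p+1}$, starting with $y_0=(1,\dots,1)$ and $y_1=(2,1,\dots,1)$. This defines the parameter $p\asymp D^{\kappa/2}$ of the stage.

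Assign to the even letters $0,2,4,\dots$, in order, the points

$$(y_1,0),\dots,(y_p,0),(y_p,1),\dots,(y_1,1)$$

of $\mathbb Z^L$. Do the same for the odd letters, with $p+1$ in place of $p$. Denote the point of $a$ by $z(a)$. Then $z(a_{t-1})$ and $z(a_{t+1})$ are lattice neighbours for all $0<t<\tau$, including where two stages meet.

The live letters of a class have distinct points, and their coordinate sums have the same parity. Place the idle letter of the class at whichever of $(y_0,0)$ and $(y_0,1)$ has this parity.

Let $\iota(y,\sigma)=(7y^{(1)}+\sigma,y^{(2)},\dots,y^{(L-1)})$. For a letter $a\in\beta$, an allowed triple $U$ of $\beta$, and a sign $\epsilon$, define the *active* and *passive sites*

$$\alpha(a,\epsilon)=\mathbf D_\beta+\epsilon\,\iota(z(a)),\qquad \zeta(\beta,U,\epsilon)=\mathbf D'_\beta-\sum_{b\in U}\alpha(b,\epsilon).$$

Their scales are $D_\beta$ and $D'_\beta$ respectively. Classes in the same or consecutive stages have numbers differing by at most 11. So the $\ell$-th coordinate of any site of scale $D$ is within 1% of $D^\ell$. This gives the following rule.

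> **Size rule.** If the first coordinates of at most four sites add up to within $D/5$ of $mD$, where $D$ is a scale and $m\in\{1,2,3\}$, then exactly $m$ of the sites have scale $D$, and the rest have smaller scales.

The *energy* of $\alpha(a,\epsilon)$ is $|z(a)|^2$.

**Lemma 2.** *Let $U$ be an allowed triple. Any three sites with sum $\sum_{b\in U}\alpha(b,\epsilon)$ are active and have total energy at least $\sum_{b\in U}|z(b)|^2$. Equality holds only for the sites $\alpha(b,\epsilon)$, $b\in U$.*

*Proof.* Apply the size rule at the larger scale in $U$. If there is a second scale $D$, cancel the larger sites on both sides. The resulting error is at most $32\eta\,100^{22}D$, so the rule applies again. Thus the three sites are active and have the same classes as $U$. This step uses only first coordinates.

The signed sums of the coordinates $\sigma$ lie in $[-3,3]$ and agree modulo 7, so they are equal. Hence the signed points in $\mathbb Z^L$ have the same sum as the points $\epsilon z(b)$, $b\in U$.

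The latter points are equal or lattice neighbours. Minimizing coordinate by coordinate shows that they form the unique integer triple with this sum and least total squared norm. When two different points occur, parity matches each with its class. Finally, a class and a signed point determine a site. ∎

In particular, the passive sites are all distinct.

A *wiring* is a simple graph whose nodes carry sites, subject to two conditions:

- each active node of class $\beta$ has four neighbours, whose sites add up to $\mathbf D'_\beta$;
- each passive node of class $\beta$ has two neighbours, whose sites add up to $2\mathbf D_\beta$.

By the size rule, the neighbours of a passive node of class $\beta$ are active and of class $\beta$. They therefore carry $\alpha(a,+)$ and $\alpha(a,-)$ for one letter $a$. Likewise, an active node of class $\beta$ has one neighbour $\zeta(\beta,U,\epsilon)$, and Lemma 2 applies to its other three. *The first coordinates alone force these numbers of active and passive neighbours.*

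Call a wiring *tight* if equality holds in Lemma 2 at every active node. Its active nodes, with signs forgotten, then form a legal graph.

Sum the inequality of Lemma 2 over all active nodes. The left side is three times their total energy. The right side is twice the sum, over passive nodes, of the energies of their triples. Both sides depend only on the sites of the nodes. Therefore *if one wiring on given nodes is tight, all are.*

Every legal graph $\Gamma$ has a tight *lift*, defined as follows. Replace a node $v$, with letter $a\in\beta$ and triple $U$, by four active nodes $(v,\epsilon,\epsilon')$ at the sites $\alpha(a,\epsilon)$ and two passive nodes $(v,\epsilon')$ at the sites $\zeta(\beta,U,\epsilon')$. Join $(v,\epsilon,\epsilon')$ to $(v,\epsilon')$, and to $(w,\epsilon',\epsilon)$ for each neighbour $w$ of $v$.

### C. Realization by generalized degrees

Sites were chosen freely, whereas labels must be actual walk counts. The next lemma converts one into the other while losing only a constant factor in the degree.

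**Lemma 3.** *For suitable $\eta$ and $h_0$, one can assign to each site of scale $D$ a rooted tree, its gadget, with degrees $O(D)$ and $O(D^{L-1})$ nodes, such that the following holds. Form $G$ from a wiring by attaching to each of its nodes, called core nodes, the gadget of its site. Then:*

*(i) The type of a core node depends only on its site, and different sites have different labels.*

*(ii) In any graph with the same generalized degrees as $G$, each non-core node has the same star as in $G$, each core node has the same multiset of labels on its non-core neighbours, and the core nodes induce a wiring.*

*Proof.* Put $M=L6^L$, and let $\Lambda\ge100^{25}M$ be a power of 100.

**The gadgets.** For a site of scale $D$, take a path $v_1,\dots,v_{2L}$, where $v_1$ is the core node. Put $E_1=MD$, and $E_j=10\Lambda^{j-1}MD$ for $j\ge2$. From $v_j$ hang a tree of height $L-1$ in which each node at depth $h-1$ has

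$$d_{j,h}\in[E_j/2,\,2E_j]$$

children. Call the $v_j$ *frame nodes* and the others *tree nodes*.

We require $d_{j,h}\equiv0 \pmod M$ for $h\ge2$. We fix the residue of $d_{j,1}$ so that the degree of $v_j$ in $G$ is divisible by $M$. Thus frame nodes have degree $0$ and tree nodes have degree $1$ modulo $M$.

Partition the nodes according to $j$, to depth, and to whether their gadget is active or passive. The number of neighbours of a node in each part is fixed modulo $M$. So (1) determines residues $\rho^{(\ell)}\in[0,M)$ for the walk counts of a core node. They depend only on whether it is active or passive, and $\rho^{(1)}=0$. We shall give each site $\xi$ the label

$$\lambda(\xi)^{(\ell)}=M^\ell\xi^{(\ell)}+\rho^{(\ell)},\qquad 1\le\ell<L.\tag{7}$$

With these labels, the label sum over the core neighbours of $v_1$ depends only on the scale $D$. Using that sum as an input to (1) defines labels $\lambda_j$ of the $v_j$ for every array $d=(d_{j,h})$. Always $\lambda_1\equiv\rho\pmod M$.

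**Two estimates.** Choose $d$ uniformly among the permitted arrays. Separating the walks that go straight to a tree node at distance $\ell$ gives

$$\lambda_j^{(\ell)}=\sum_{|i-j|<\ell}d_{i,1}\cdots d_{i,\ell-|i-j|}+(\text{a function of the }d_{i,h}\text{ with }|i-j|+h<\ell).\tag{8}$$

We claim that, for every vector $\lambda$ and every site $\xi$ of scale $D$,

$$\mathrm{Prob}(\lambda_j=\lambda\mid d_{1,1})\le C_1D^{-\kappa/2}\quad(j\ge2),\qquad \mathrm{Prob}\big(\lambda_1=\lambda(\xi)\big)\ge c_1D^{-\kappa/2}.\tag{9}$$

Here $C_1,c_1>0$ are independent of $\eta$ and of $h_0$, provided $h_0$ is large.

For the upper bound, choose a direction along the path in which $j,j\pm1,\dots,j\pm(L-2)$ all lie in $[2,2L]$. Reveal the variables in increasing order of $|i-j|+h$. At step $\ell$, reveal last the $\ell$ variables $X_m=d_{j\pm m,\ell-m}$, $0\le m<\ell$.

Equation (8) prescribes $\sum_mB_mX_m$, with known coefficients $B_m\asymp D^{\ell-1-m}$. Since every $X_m=O(D)$, there are $O(1)$ choices for $X_0$, then $O(1)$ for $X_1$, and so on. Step $\ell$ thus succeeds with probability $O(D^{-\ell})$, and $\sum_{\ell<L}\ell=\kappa/2$.

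For the lower bound take $j=1$. It suffices to find one solution at each step, given success at the earlier steps. At step 1, (7) gives a permitted value of $d_{1,1}$. For the later steps we use

$$\lambda_1^{(\ell)}=d_{1,1}\cdots d_{1,\ell}+O(D^{\ell-1}),$$

which holds because every node has only $O(1)$ neighbours other than its children in the hanging trees.

Success at step $\ell-1$ therefore puts $B_0$ within 2% of $E_1^{\ell-1}$. Start each $X_m$, $m\ge1$, at a permitted value within $M$ of $E_{m+1}$. Choose $X_0$ in its residue class so that the error in (8) is at most $MB_0$. For large $h_0$ this value is within 5% of $E_1$, so it is permitted.

Now adjust $X_1,X_2,\dots$ in turn, reducing the error to at most $MB_m$. Since $B_{m-1}/B_m\le2E_m$, the adjustment of $X_m$ is at most $M(2E_m+1)<E_{m+1}/4$, which is permitted. The last coefficient is 1 and the error is a multiple of $M$, so the last adjustment can remove it. This proves (9).

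**Making the frame labels distinct.** Independently for each site $\xi$, choose $d$ uniformly subject to $\lambda_1=\lambda(\xi)$. Fix $\lambda$ and $j\ge2$. The degree in $\lambda$ is compatible with at most one scale $D$.

The sites of that scale have only $O(\eta D)$ different first coordinates. For passive sites this uses that a class has boundedly many patterns of classes among its allowed triples. Let $\mathcal I$ be the corresponding set of values of $d_{1,1}$. By (9), the expected number of sites whose gadget has $\lambda_j=\lambda$ is at most

$$c_1^{-1}D^{\kappa/2}\,\mathrm{Prob}(\lambda_j=\lambda,\ d_{1,1}\in\mathcal I)=O(\eta).$$

Call a pair of sites bad if their gadgets share a label on non-core frame nodes. The probabilities of the bad events involving any one site add up to $O(\eta)$. Each event is independent of all those involving neither of its sites.

The Lovász local lemma [11] says that all bad events can be avoided if, for each event, its probability and those of its dependent events add up to at most $1/4$. Fix $\eta$ small enough for this, and then $h_0$ large.

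Degrees distinguish core nodes from other frame nodes, and distinguish the nodes of one path from each other. So a frame label now determines both the site and the position $j$. Induction in (1) shows that the prescribed labels are the true labels in $G$. This proves (i).

**Rigidity.** Let $G'$ have the same generalized degrees as $G$. At any node, $k^1-k^2$ equals the number of frame neighbours modulo $M$. In $G$ this number is at most $5<M$, so it cannot be smaller in $G'$. Its sum over all nodes is the total degree of the frame nodes. Hence it is the same in $G'$ at every node.

Next we show that the label of a tree node determines its subtree in $G$. Let $e_1,e_2,\dots$ be the branching numbers below the node, with zeros beyond the leaves. For large $h_0$, induction in (1) gives $k^\ell\le(3E_j)^\ell$, $\ell<L$, throughout the tree of $v_j$, including its root. Splitting walks at their first upward step gives

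$$0\le k^\ell-e_1\cdots e_\ell\le\ell(3E_j)^{\ell-1}.$$

Since $\ell6^{\ell-1}<M$, we obtain $e_\ell$ by rounding $k^\ell/(e_1\cdots e_{\ell-1})$ down to a multiple of $M$, until the first zero appears. The label therefore determines the subtree and, by (1), the label of the children.

We prove by induction on height that tree nodes keep their stars in $G'$. The type of a leaf determines the label of its neighbour. Now let nodes of label $\lambda$ have $e$ children of label $\mu$, and suppose that all nodes of label $\mu$ keep their stars. Then the number of $\lambda$–$\mu$ links is unchanged.

No node of label $\lambda$ can have all $e+1$ neighbours of label $\mu$, since its neighbour sum would then force its parent in $G$ to have label $\mu$. So each has exactly $e$ such neighbours. Subtraction determines the label of the last neighbour.

All tree neighbours in $G'$ of a frame node now have the label of its children in $G$, and their number is unchanged. The number and label sum of its frame neighbours are therefore unchanged too. In particular $v_{2L}$ keeps its star.

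For $j=2L-1,\dots,2$, a node $v_j$ cannot have two neighbours of label $\lambda_{j+1}$, because $\lambda_{j-1}\ne\lambda_{j+1}$. The same count of links shows that it has exactly one, and so keeps its star.

Finally, every non-core frame neighbour of a core node has that site's label $\lambda_2$. Two of them would exceed the prescribed degree sum, by the choice of $\Lambda$. So there is exactly one, again by counting links.

The core neighbours thus have the correct number and label sum. Since $\rho^{(1)}=0$, the first coordinates of their sites have the correct sum, which fixes how many are active and how many are passive. The residues in (7) then cancel, and the core graph is a wiring. ∎

### D. The entropy gap

**The sequence.** Given $N$, take the least $R$ with $2^{\tau-1}>2N$. A stage of scale $D$ has length of order $D^\kappa$, and successive stages differ in scale by a fixed factor. Hence $\tau=O(\log N)$, and the scales at position $t$ of the word are $O((t+1)^{1/\kappa})$.

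For a parameter $\nu$, put

$$q_t=\nu2^{-t}\quad(0\le t<\tau),\qquad q_{-1}=q_\tau=0,\qquad w_t=\tfrac13(q_{t-1}+q_t).$$

For each $0\le t\le\tau$, take $\lceil w_t/3\rceil$ copies of $K_{3,3}$. Give one side the letters $U_t$, and give all three nodes on the other side the idle letter of the class of $a_t$. The disjoint union is a legal graph. Lift it and attach the gadgets.

Position $t$ contributes $O\big((t+1)(\nu2^{-t}+1)\big)$ nodes, of degrees $O((t+1)^{1/\kappa})$. The total is $O(\nu+\log^2N)$. Take $\nu$ to be a small fixed multiple of $N$, and add isolated nodes to obtain a graph $G$ with exactly $N$ nodes. Our sequence is the sequence of generalized degrees of $G$.

Its maximum degree is $O((\log N)^{1/\kappa})$. Since $t\le\tau=O(\log N)$, the contribution of position $t$ is $O(Ne^{-t/C'})$ for some constant $C'$. Nodes of degree at least $k$ occur only where $t+1$ is at least a constant multiple of $k^\kappa$. Summing over these positions gives the tail bound of Theorem 2.

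**All realizations have the same profile.** By Lemma 3, the core of any realization is a wiring. It is tight, because the core of $G$ is tight. Its active nodes span at most $3N/2<2^{\tau-1}$ links, so Lemma 1 excludes links between live letters. Live and idle nodes are equally numerous, so there are no links between idle letters either.

A passive node with a live triple must therefore be joined to the two idle sites of its class. This fixes the number of idle nodes with each site and star. That fixes the number of links between each live site and each idle site. The three active neighbours of a live node share one site, so the star counts of the live nodes are fixed as well. The star counts of the remaining passive nodes follow.

Thus every realization has the profile $n^G$ of $G$, and (4) gives

$$N\Omega_L\le F(n^G)+N^{o(1)}.\tag{10}$$

**A better real-valued profile.** Describe a fractional legal graph by weights $m(a,U)\ge0$ on letters and allowed triples, with symmetric link counts $I(a,b)$. Its lift, with the gadget stars, gives a profile. The type counts depend only on the total weight of each letter and of each pair (class, triple).

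With those totals fixed, (2) becomes

$$F=\text{const}+2f(m),\qquad f(m)=2\sum_{\{a,b\}}\psi\big(I(a,b)\big)-\sum_{a,U}\psi\big(m(a,U)\big).\tag{11}$$

Indeed, each $I(a,b)$ occurs four times as a link count in the lift. Each $m(a,U)$ occurs six times as a star count and four times as an active–passive link count. The terms $\log S!$ and all gadget terms are fixed by the totals.

Let $q(a,\gamma)$ be the sum of the $q_t$ over pairs $\{a_t,a_{t+1}\}$ consisting of the letter $a$ and a letter of class $\gamma$. Put $q(\beta,\gamma)=\sum_{a\in\beta}q(a,\gamma)$. Without the ceilings, our copies of $K_{3,3}$ have weights

$$m^0(\beta^*,U)=\sum_{t:\,a_t\in\beta,\ U_t=U}w_t,\qquad m^0(a,\{\gamma^*\}^3)=\tfrac13q(a,\gamma),$$

and link counts $I(a,\gamma^*)=q(a,\gamma)$. Compare these with

$$m^1(a_t,U_t)=w_t,\qquad m^1(\beta^*,\{\gamma^*\}^3)=\tfrac13q(\beta,\gamma).$$

The link counts of $m^1$ are symmetric, with $I(a_t,a_{t+1})=q_t$ and $I(\beta^*,\gamma^*)=q(\beta,\gamma)$. Since $3w_t=q_{t-1}+q_t$, the weights $m^0$ and $m^1$ have the same totals for every letter and every pair (class, triple).

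Define

$$\Sigma_1=\sum_t\psi(q_t),\qquad\Sigma_2=\sum_{\{\beta,\gamma\}}\psi\big(q(\beta,\gamma)\big),\qquad\Sigma_3=\sum_{a,\gamma}\psi\big(q(a,\gamma)\big).$$

Superadditivity of $\psi$ gives $\sum_{\beta,U}\psi(m^0(\beta^*,U))\ge\sum_t\psi(w_t)$. Using also $\psi(u/3)=\frac13\psi(u)-\frac13u\log3$, we obtain

$$f(m^1)-f(m^0)\ge2\Sigma_1+\tfrac43\Sigma_2-\tfrac53\Sigma_3=\tfrac43(\Sigma_2-\Sigma_1)-\tfrac53(\Sigma_3-2\Sigma_1).\tag{12}$$

The pairs at $t=1$ and $t=5$ join the same two classes. Hence

$$\Sigma_2-\Sigma_1\ge\psi(q_1+q_5)-\psi(q_1)-\psi(q_5)\ge\frac{\nu}{32}\log17 .$$

In $\Sigma_3$ each $q_t$ enters two of the sums $q(a,\gamma)$. The terms with $t<4p_1-1$ all enter different sums, because the first $4p_1$ letters are distinct and the two neighbours of a position have different phases. Add the remaining terms one at a time, using $\psi(u+v)-\psi(u)-\psi(v)\le v\log\big(e(u+v)/v\big)$. This gives

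$$\Sigma_3-2\Sigma_1\le2\nu\sum_{t\ge23}2^{-t}\log(4e\,2^t)<\frac\nu{100}.$$

By (12), $f(m^1)-f(m^0)\ge\nu/10$.

The true weights of $G$ are $m^0+m^{\rm r}$, where the rounding term $m^{\rm r}$ is a fractional legal graph with $O(\tau)$ nonzero entries and total weight $O(\tau)$. So $m^1+m^{\rm r}$ gives a profile with exactly the type counts of $G$. By (5), adding $m^{\rm r}$ changes $f$ by $O(\log^2N)$. Equation (11) now gives

$$N\Phi_L[P]\ge F(n^G)+\frac\nu5-O(\log^2N).$$

Together with (10), this proves Theorem 2 with $\delta=\nu/(6N)$. ∎

## V. Conclusions

For every fixed depth $L\ge2$, the entropy formula of [1] holds uniformly over graphical sequences up to maximum degree $(\log N)^{1/(L(L-1))+o(1)}$, in the ensembles of Section II. In the Erdős–Rényi ensemble it fails beyond this point, and the empirical distribution of generalized degrees no longer determines the entropy, even for degree tails lighter than Poisson.

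The counterexamples are built for the purpose. Their constant $\delta$ is very small, the required $N$ is very large, and they say nothing about sequences typical of the ensemble. Our two bounds on the cutoff differ by a factor of order $(\log\log N)^{1/(L(L-1))}$, and we leave that factor open.
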